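# State-Constrained Hamilton-Jacobi-Bellman Equations with Time-Measurable Data: Uniqueness on an Infinite Horizon under a Soner-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamilton-Jacobi-Bellman equation of an infinite horizon control problem with a closed state constraint $A$. The data are measurable in time and locally Lipschitz in the state, the dynamics has at most linear growth, the extended velocity sets are closed and convex, and the running cost has an integrable lower bound. Solutions are sought among lower semicontinuous functions satisfying an absolute continuity requirement in time and a condition at infinity. We prove that the value function is the only weak solution if, locally uniformly near $\partial A$, there is an outward velocity whose normal components, relative to the maximal speed, exceed a number $\kappa_A$ measuring the local nonconvexity of $A$. For convex sets, and more generally for subsmooth sets, $\kappa_A=0$, so the outward version of Soner's classical condition suffices for locally bounded dynamics. Examples in $\mathbb R^3$ show that $\kappa_A$ cannot be replaced by $c\kappa_A$ with $c<1$. Without any controllability assumption, we give a necessary and sufficient condition for uniqueness and show that it holds for all but countably many sublevel sets of any continuous constraint function.

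## 1 Introduction

Value functions of optimal control problems are seldom differentiable, so the Hamilton-Jacobi-Bellman (H-J-B) equation
$$-\partial_tW+\mathscr H(t,x,-\nabla_xW)=0$$
has to be understood in a generalized sense. The theory of viscosity solutions [10] was extended to time-measurable Hamiltonians in [16], and to lower semicontinuous solutions in [2, 11]. Frankowska, Plaskacz and Rzeżuchowski [15] treated both difficulties at once by imposing the equation, for almost every time, on the normals to the epigraph.

When the state is confined to a closed set $A$, only one inequality is available on $\partial A$, and uniqueness depends on approximating feasible trajectories by interior ones. Soner [20] obtained uniqueness by requiring *one* velocity pointing strictly inward at each boundary point; see [17] for nonsmooth boundaries. For lower semicontinuous solutions, outward velocities are used instead [14]. Under such conditions, linear distance estimates hold on general Lipschitz domains if the dynamics is absolutely continuous, or of bounded variation, in time [7, 8]; see [5] for the corresponding H-J-B theory. For merely measurable dynamics and nonsmooth constraints these estimates fail [6, 7].

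The time-measurable theory has therefore relied on a stronger condition, used by Frankowska and Mazzola [12]: *every* velocity that does not point strictly outward can be improved with respect to all nearby normals simultaneously. Under a uniform version of this condition, called (OPC), Basco and Frankowska [4, Theorem 3.3] characterized the infinite horizon value function as the unique weak solution that vanishes at infinity and has a locally absolutely continuous epigraph. The same condition is assumed by Basco [3], who considers Lagrangians without a lower bound, and by Misztela and Plaskacz [18], who express all the hypotheses through the Hamiltonian. It is restrictive at corners: it fails for $x_i'=a_i(t)u_i$, $|u_i|\le1$, in the positive orthant.

We show that the stronger condition is not needed at convex corners, and we quantify what is needed at nonconvex ones. Under the standing assumptions (S) of Section 3, and in a class $\mathcal W$ of functions containing the class of [4], we prove the following.

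* Uniqueness holds if, near each boundary point, *either* a local form of (OPC) holds, *or* there is one outward velocity with relative margin greater than the nonconvexity defect $\kappa_A$ (Theorem 3.2). This contains the uniqueness result of [4] and removes its uniform and asymptotic bounds on the data. On subsmooth sets, with locally bounded dynamics, Soner's condition is enough (Corollary 3.3).
* The factor $1$ in front of $\kappa_A$ is optimal. In particular, Soner's condition does not imply uniqueness on Lipschitz domains in $\mathbb R^3$, even in the class of [4] (Theorem 5.1).
* For an arbitrary closed set, uniqueness holds if and only if nearly optimal trajectories can postpone their first contact with $\partial A$ arbitrarily long (Theorem 3.4).
* With no controllability assumption, uniqueness holds for all but countably many members of any strictly nested family of constraints (Theorem 3.5). Every countable set can occur as the exceptional one.

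No distance estimate is used. We mix a given trajectory with finitely many local corrections, which act on overlapping time intervals with rapidly increasing weights. A single such mixture is the familiar Slater argument for convex constraints.

Several other ideas come from earlier work. The link between nonuniqueness and a gap between the problems posed in $A$ and in its interior is classical for continuous data; see in particular the optimality principles of Soravia [21]. The Appendix follows the distance function method of [15], and one-sided absolute continuity of tubes comes from [13]. The geometry in Section 5 is adapted from a counterexample to distance estimates of Bettiol, Frankowska and Vinter [7].

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4, apart from one proposition deferred to the Appendix. Section 5 contains the examples of nonuniqueness.

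## 2 Preliminaries

We write $B(x,\eta)$ for the closed Euclidean ball and $d_C$ for the distance to a set $C$, with $d_\emptyset=+\infty$. The excess is $\operatorname{exc}(C,D)=\sup_{z\in C}d_D(z)$, with $\operatorname{exc}(\emptyset,D)=0$, and $\|C\|=\sup_{z\in C}|z|$.

Let $C$ be closed and $x\in C$. The contingent cone is $T_C(x)$, and its negative polar satisfies
$$p\in T_C(x)^-\iff \langle p,y-x\rangle\le o(|y-x|)\quad\text{as }y\to x\text{ in }C. \tag{1}$$
The limiting normal cone $N_C(x)$ consists of the limits of vectors $p_i\in T_C(x_i)^-$ with $x_i\to x$ in $C$. The map $N_C$ has closed graph, and $N_C(z)\ne\{0\}$ exactly when $z\in\partial C$. If $z$ is a point of $C$ nearest to $y$, then $y-z\in N_C(z)$. See [19, Chapter 6] for these facts.

Throughout, $A\subset\mathbb R^n$ is closed. For $x\in A$ and $\eta\ge0$ we use the compact, possibly empty, set
$$N(x,\eta)=\{\nu\in N_A(z):\ |\nu|=1,\ z\in\partial A\cap B(x,\eta)\}.$$

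**Definition 2.1.** The *nonconvexity defect* $\kappa_A(x)\in[0,1]$ at $x\in\partial A$ is the infimum of the numbers $\kappa\ge0$ for which there is $\eta>0$ such that
$$\langle\nu,y-z\rangle\le\kappa|\nu||y-z|\qquad\forall\,y,z\in A\cap B(x,\eta),\ \forall\,\nu\in N_A(z). \tag{2}$$

The defect vanishes identically for the *subsmooth* sets of [1]. These include convex sets, prox-regular sets, and sets defined by finitely many $C^1$ inequalities whose active gradients are positively independent.

**Definition 2.2.** A function $\chi(s,t)\in[0,+\infty]$, defined for $a\le s<t\le b$, is *absolutely small* if for every $\varepsilon>0$ there is $\delta>0$ such that $\sum_i\chi(s_i,t_i)<\varepsilon$ for every finite family of nonoverlapping intervals $[s_i,t_i]$ of total length less than $\delta$.

Suppose that $d:[a,b]\to\mathbb R$ and that $(d(t)-d(s))^+$ is absolutely small. Then $d$ is the sum of an absolutely continuous function, its positive variation, and a nonincreasing function. Hence $d$ is differentiable a.e., $d'$ is integrable, and
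$$d(t)\le d(a)+\int_a^td'(s)\,ds\qquad\forall\,t\in[a,b]. \tag{3}$$

By *measurable selection* we mean the theorem that a Lebesgue-Borel measurable subset of $\mathbb R\times\mathbb R^m$ has a Lebesgue measurable projection on $\mathbb R$ and admits a measurable selection over that projection.

## 3 Main Results

Let $U:[0,\infty)\rightsquigarrow\mathbb R^m$ be measurable with nonempty closed values. Let $f$ and $L$ be defined on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R^n$ and $\mathbb R$ respectively. Our standing assumptions are as follows.

**(S)** The maps $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable for every $x$. There are $\phi\in L^1([0,\infty))$ and nonnegative $c,k_R\in L^1_{\rm loc}([0,\infty))$, $R>0$, such that for a.e. $t$, all $x,y\in\mathbb R^n$ and all $u\in U(t)$:

1. $L(t,x,u)\ge\phi(t)$;
2. $|f(t,x,u)|\le c(t)(1+|x|)$ and $|L(t,0,u)|\le c(t)$;
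3. $E(t,x):=\{(f(t,x,u),L(t,x,u)+r):u\in U(t),\ r\ge0\}$ is closed and convex;
4. $|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le k_R(t)|x-y|$ whenever $|x|,|y|\le R$.

The sets $F(t,x):=f(t,x,U(t))$ are then compact and convex.

A *process* on an interval is a pair $(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, such that $u(t)\in U(t)$ and $x'(t)=f(t,x(t),u(t))$ a.e. It is *feasible* if $x$ takes its values in $A$. The *cost* and the *first contact time* of a feasible process on $[t_0,\infty)$ are
$$J(x,u)=\int_{t_0}^\infty L(t,x(t),u(t))\,dt\in(-\infty,+\infty],\qquad \tau(x)=\inf\{t\ge t_0:x(t)\in\partial A\},$$
where $\inf\emptyset=+\infty$. The *value function* $V(t_0,x_0)$ is the infimum of $J$ over the feasible processes on $[t_0,\infty)$ with $x(t_0)=x_0$. Put
$$H(t,x,p,q)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-qL(t,x,u)\big),\qquad \mathscr H(t,x,p)=H(t,x,p,1).$$
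We use the notion of solution of [4].

**Definition 3.1.** A lower semicontinuous function $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ is a *weak solution* if, for a.e. $t>0$ and all $x\in\operatorname{dom}W(t,\cdot)$,
$$-p_t+H(t,x,-p_x,-q)\ge0\qquad\forall\,(p_t,p_x,q)\in T_{\operatorname{epi}W}(t,x,W(t,x))^-,$$
with equality when $x\in\operatorname{int}A$.

Write $P(t)=\operatorname{epi}W(t,\cdot)$. The class $\mathcal W$ consists of the lower semicontinuous functions $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ with the following two properties.

**(W1)** For every $T>0$ and every compact $K\subset\mathbb R^{n+1}$, the function $\operatorname{exc}(P(s)\cap K,P(t))$, $0\le s<t\le T$, is absolutely small. If $K\subset\operatorname{int}A\times\mathbb R$, so is $\operatorname{exc}(P(t)\cap K,P(s))$.

**(W2)** There are $T_j\to\infty$ and $\varepsilon_j\to0$ such that $-\varepsilon_j\le W(T_j,\cdot)\le V(T_j,\cdot)+\varepsilon_j$ on $A$.

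Property (W1) is weaker than the local absolute continuity of $P$ required in [4]. Since $V(t,\cdot)\ge-\int_t^\infty|\phi|$, property (W2) holds if $W(t,\cdot)\to0$ uniformly on $A$. More generally, it holds under the terminal condition of [4]:
$$\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)\ne\emptyset\ \text{ for large }t,\qquad \lim_{t\to\infty}\ \sup_{y\in\operatorname{dom}W(t,\cdot)}|W(t,y)|=0. \tag{4}$$

Our controllability assumption is local.

**(OUT)** For every $(t_0,x_0)\in[0,\infty)\times\partial A$ there is $\eta>0$ such that one of the following holds. In both, $t$ ranges over almost all of $[t_0-\eta,t_0+\eta]\cap[0,\infty)$ and $y$ over $A\cap B(x_0,\eta)$.

* **(a)** There is $\rho>0$ such that, for all such $t,y$ and every $v\in F(t,y)$ with $\min_{\nu\in N(x_0,\eta)}\langle\nu,v\rangle\le0$, some $w\in F(t,y)\setminus\{v\}$ satisfies
$$\langle\nu,w-v\rangle\ge\rho|w-v|\qquad\forall\,\nu\in N(x_0,\eta).$$
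* **(b)** There is $\alpha>\kappa_A(x_0)$ such that, for all such $t,y$, some $w\in F(t,y)$ satisfies
$$\langle\nu,w\rangle\ge\alpha\|F(t,y)\|>0\qquad\forall\,\nu\in N(x_0,\eta).$$

Both alternatives persist when $\eta$ is decreased. We say that **(IN)** holds if (OUT) holds with $-F$ in place of $F$.

**Theorem 3.2.** *Assume* (S) *and one of the following:*

*(i)* (OUT);

*(ii)* (IN), *and there is $\psi\in L^1([0,\infty))$ with $L(t,x,u)\le\psi(t)$ for a.e. $t$, all $x\in A$ and all $u\in U(t)$.*

*Then $V$ is the unique weak solution in $\mathcal W$.*

**Corollary 3.3.** *Assume* (S). *Let $A$ be subsmooth, for instance convex, and let $\|F\|$ be locally bounded. Suppose that for every $(t_0,x_0)\in[0,\infty)\times\partial A$ there is $r>0$ such that, for a.e. $t$ near $t_0$ and all $y\in A$ near $x_0$,*
$$\exists\,w\in F(t,y):\qquad\langle\nu,w\rangle\ge r|\nu|\quad\forall\,\nu\in N_A(x_0).$$
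*Then $V$ is the unique weak solution in $\mathcal W$.*

Theorem 3.2 will be deduced from an exact criterion, based on the following *late contact* property.

**(LC)** For every $(t_0,x_0)\in\operatorname{dom}V$ there are feasible processes $(x_i,u_i)$ on intervals $[t_i,\infty)$ such that
$$(t_i,x_i(t_i))\to(t_0,x_0),\qquad\limsup_{i\to\infty}J(x_i,u_i)\le V(t_0,x_0),\qquad\tau(x_i)\to\infty.$$

**Theorem 3.4.** *Assume* (S), *and let $A$ be any closed set. Then $V$ is the smallest weak solution in $\mathcal W$. It is the only one if and only if* (LC) *holds. If* (LC) *fails, then $\mathcal W$ contains infinitely many weak solutions with $V\le W\le V+e^{-t}$.*

**Theorem 3.5.** *Assume* (S). *Let $(A_r)_{r\in\mathbb R}$ be closed sets with $A_s\subset\operatorname{int}A_r$ for $s<r$, for example the sublevel sets of a continuous function. For all but countably many $r$, the value function $V_r$ of the problem with constraint $A_r$ is the unique weak solution in the corresponding class $\mathcal W$. For these $r$ the same is true if* (W2) *is replaced by*

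**(W2′)** *$\limsup_{t\to\infty}W(t,x(t))\ge0$ along every feasible process on a half-line, and $\liminf_{t\to\infty}W(t,x(t))\le0$ along those of finite cost.*

**Remarks 3.6.**

(i) The assumptions (h)″ of [4] imply (S). Condition (OPC) of [4], with constants $\eta,r,M$, provides for each $v$ as in (a) a velocity $w$ with $|w-v|\le M$ and $\langle\nu,w-v\rangle\ge r$ for all nearby unit normals. It therefore implies (a) at every point, with radius $\eta/2$ and $\rho=r/(1+M)$. So Theorem 3.2 contains the uniqueness assertion of [4, Theorem 3.3]. Assumptions (h)″(v), (h)″(vi) and (B) of [4] are not needed.

(ii) Let $A=[0,\infty)^n$ with $n\ge2$, and $F(t,x)=\prod_i[-a_i(t),a_i(t)]$ with measurable $a_i:[0,\infty)\to[1,2]$. At the origin, $v=(-a_1(t),0,\dots,0)$ is orthogonal to one unit normal and maximizes the scalar product with another. Hence (OPC) fails. The condition of Corollary 3.3 holds with $w=-(1,\dots,1)$.

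(iii) The bound on $L$ in Theorem 3.2(ii) holds for bounded costs with any positive discount rate. In [4, Proposition 5.7], an inward condition is used for locally Lipschitz solutions and large discount rates.

(iv) By [18, Theorem 3.5], each convex Hamiltonian in the class considered there has a representation $(U,f,L)$ satisfying (S), with $F(t,x)=\operatorname{dom}\mathscr H^*(t,x,\cdot)$. Our results therefore apply to those Hamiltonians.

(v) Property (W1) cannot be omitted: adding to $V$ a continuous, compactly supported function of $t$ whose derivative vanishes a.e. gives another weak solution satisfying (W2). We do not treat the Lagrangians without lower bound of [3].

## 4 Proofs

Assumption (S) is in force from now on. For $|x|\le R$ we have
$$|f(t,x,u)|+|L(t,x,u)|\le\gamma_R(t):=(2+R)c(t)+Rk_R(t).$$
Every process extends to $[0,\infty)$, possibly leaving $A$. By Gronwall's lemma, the processes on $[0,T]$ that meet a given bounded set all stay in one ball. In each argument below, $R$ denotes the radius of a sufficiently large ball of this kind. We abbreviate $\int_s^tL(\sigma,x(\sigma),u(\sigma))\,d\sigma$ to $\int_s^tL[x,u]$.

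**Lemma 4.1.** *Let $(x_i,u_i)$ be processes on $[0,\infty)$ such that $(t_i,x_i(t_i))$ is bounded for some sequence $t_i$. Then there are a subsequence and a process $(x,u)$ such that $x_i\to x$ locally uniformly and*
$$\int_s^tL[x,u]\le\liminf_{i\to\infty}\int_s^tL[x_i,u_i]\qquad\forall\,0\le s<t\le\infty.$$

*Proof.* This is the classical closure argument. By the bounds above, along a subsequence $x_i\to x$ locally uniformly and $(x_i',L[x_i,u_i])$ converges weakly in each $L^1(0,T)$ to a pair $(x',\ell)$. The distance from $(x_i'(t),L(t,x_i(t),u_i(t)))$ to $E(t,x(t))$ is at most $k_R(t)|x_i(t)-x(t)|$. Mazur's lemma gives $(x'(t),\ell(t))\in E(t,x(t))$ a.e. Measurable selection then provides a control $u$ generating $x$ with $L[x,u]\le\ell$. The case $t=\infty$ follows from the others because $L\ge\phi$. □

Because of the bound $\gamma_R$, finite endpoints on the right-hand side may be replaced by sequences converging to them. It follows that $V$ is lower semicontinuous and that an optimal process exists at every point of $\operatorname{dom}V$.

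The next result is proved in the Appendix.

**Proposition 4.2.** *A lower semicontinuous function $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ is a weak solution satisfying* (W1) *if and only if both of the following hold.*

**(M1)** *For every $(t_0,x_0)\in\operatorname{dom}W$ there is a feasible process on $[t_0,\infty)$, starting at $x_0$, such that*
$$W(t,x(t))+\int_{t_0}^tL[x,u]\le W(t_0,x_0)\qquad\forall\,t\ge t_0.$$

**(M2)** *Every process on an interval $[a,b]$ with $x([a,b])\subset\operatorname{int}A$ satisfies*
$$W(a,x(a))\le\int_a^bL[x,u]+W(b,x(b)).$$

We now construct solutions by penalizing early contact with the boundary. For $\lambda\ge0$, let $W_\lambda$ be the lower semicontinuous envelope on $[0,\infty)\times A$ of
$$(t_0,x_0)\mapsto\inf\big\{J(x,u)+\lambda e^{-\tau(x)}:\ (x,u)\text{ feasible on }[t_0,\infty),\ x(t_0)=x_0\big\}.$$
At each $(t_0,x_0)\in\operatorname{dom}W_\lambda$ there is a *realizing sequence*: feasible processes $(x_i,u_i)$ on $[t_i,\infty)$ such that
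$$(t_i,x_i(t_i))\to(t_0,x_0),\qquad J(x_i,u_i)+\lambda e^{-\tau(x_i)}\to W_\lambda(t_0,x_0).$$

**Proposition 4.3.** *Each $W_\lambda$ is a weak solution in $\mathcal W$, and $V\le W_\lambda\le V+\lambda e^{-t}$. In particular, $W_0=V$.*

*Proof.* The bounds hold because $V$ is lower semicontinuous and $\tau(x)\ge t_0$. They imply (W2). It remains to check (M1) and (M2).

Take a realizing sequence at $(t_0,x_0)$. Extending its terms to $[0,\infty)$ and applying Lemma 4.1, we obtain a limit $(x,u)$, feasible on $[t_0,\infty)$, with $x(t_0)=x_0$. Fix $t>t_0$. Restricting a process to $[t,\infty)$ does not decrease its first contact time. Hence, for large $i$,
$$W_\lambda(t,x_i(t))+\int_{t_i}^tL[x_i,u_i]\le J(x_i,u_i)+\lambda e^{-\tau(x_i)}.$$
Taking lower limits gives (M1).

Now let $(x,u)$ be as in (M2), with $a<b$ and $W_\lambda(b,x(b))<\infty$. Extend it slightly beyond $b$ within $\operatorname{int}A$. Take a realizing sequence at $(b,x(b))$, and extend each of its terms backward to $[a,t_i]$ using the control $u$. By Gronwall's lemma, $\sup_{[a,t_i]}|x_i-x|\to0$. For large $i$ the added arc lies in $\operatorname{int}A$, so the first contact time is unchanged. The added cost tends to $\int_a^bL[x,u]$, and $x_i(a)\to x(a)$. This gives (M2). □

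*Proof of Theorem 3.4.* By Proposition 4.3, $V$ is a weak solution in $\mathcal W$. Let $W\in\mathcal W$ be any weak solution. For $(t_0,x_0)\in\operatorname{dom}W$, properties (M1) and (W2) give a feasible process with
$$W(t_0,x_0)\ge\int_{t_0}^{T_j}L[x,u]-\varepsilon_j\qquad\text{for all large }j.$$
Letting $j\to\infty$, we get $W\ge V$.

Assume (LC). Fix $(t_0,x_0)\in\operatorname{dom}V$ and $j$ with $T_j>t_0$. For large $i$ we have $t_i<T_j<\tau(x_i)$, so (M2) and (W2) yield
$$W(t_i,x_i(t_i))\le\int_{t_i}^{T_j}L[x_i,u_i]+V(T_j,x_i(T_j))+\varepsilon_j\le J(x_i,u_i)+\varepsilon_j.$$
Let $i\to\infty$, using the lower semicontinuity of $W$, and then let $j\to\infty$. We obtain $W(t_0,x_0)\le V(t_0,x_0)$. Thus $W=V$.

Finally, suppose that (LC) fails at $(t_0,x_0)\in\operatorname{dom}V$, and let $0<\lambda\le1$. A realizing sequence at this point satisfies $\liminf_iJ(x_i,u_i)\ge V(t_0,x_0)$. If $W_\lambda(t_0,x_0)=V(t_0,x_0)$, it would also satisfy $J(x_i,u_i)\to V(t_0,x_0)$ and $\tau(x_i)\to\infty$, which is excluded. Hence
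$$0<W_\lambda(t_0,x_0)-V(t_0,x_0)\le\lambda,$$
and infinitely many of the functions $W_\lambda$ are distinct. □

*Proof of Theorem 3.5.* We argue as for the discontinuities of a monotone function. The sets $\Sigma_r=\operatorname{epi}V_r\subset\mathbb R^{n+2}$ increase with $r$. For each member $O$ of a countable base of open sets of $\mathbb R^{n+2}$, put
$$r_O=\inf\{r:\Sigma_r\cap O\ne\emptyset\}\in[-\infty,+\infty].$$
Let $r$ differ from all the $r_O$. Every basic open set meeting $\Sigma_r$ then meets some $\Sigma_s$ with $s<r$. So, for $(t_0,x_0)\in\operatorname{dom}V_r$, the point $(t_0,x_0,V_r(t_0,x_0))$ is a limit of points $(t_i,y_i,v_i)\in\Sigma_{s_i}$ with $s_i<r$.

An optimal process $(x_i,u_i)$ for $V_{s_i}(t_i,y_i)$ has cost at most $v_i$ and never leaves $A_{s_i}\subset\operatorname{int}A_r$. Thus (LC) holds for $A_r$, with $\tau(x_i)=\infty$, and Theorem 3.4 applies.

The function $V_r$ satisfies (W2′), because $-\int_t^\infty|\phi|\le V_r(t,x(t))\le\int_t^\infty L[x,u]$ along feasible processes. Let $W$ be a weak solution satisfying (W1) and (W2′). Property (M1) and the first half of (W2′) give $W\ge V_r$. Property (M2) on $[t_i,T]$, as $T\to\infty$, and the second half of (W2′) give $W(t_i,y_i)\le v_i$. By lower semicontinuity, $W\le V_r$. □

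We turn to the pointing conditions.

**Lemma 4.4.** *Let $y\in A$ and $v\in\mathbb R^n$. If $\langle\nu,v\rangle<0$ for all $\nu\in N(y,3|v|)$, then $y+v\in\operatorname{int}A$.*

*Proof.* If $v=0$, the hypothesis forces $N(y,0)=\emptyset$, that is, $y\in\operatorname{int}A$. Let $v\ne0$. By compactness, every $v'$ close to $v$ satisfies $2|v'|\le3|v|$ and $\langle\nu,v'\rangle<0$ on $N(y,3|v|)$.

Put $\varphi(s)=d_A(y+sv')$ for $s\in[0,1]$. Suppose $\varphi(s)>0$, and let $z$ be a point of $A$ nearest to $y+sv'$. Then $|z-y|\le2|v'|$, so $\nu=(y+sv'-z)/\varphi(s)$ belongs to $N(y,3|v|)$. The upper right derivative of $\varphi$ at $s$ is therefore at most $\langle\nu,v'\rangle<0$. Since $\varphi$ is Lipschitz and $\varphi(0)=0$, it vanishes identically. Thus $y+v'\in A$ for all $v'$ near $v$. □

**Proposition 4.5.** *Let $(\bar x,\bar u)$ be a feasible process on $[a,b]$, $a<b$, and let $\sigma>0$. Under* (IN) *there is a process $(x,u)$ on $[a,b]$ with $x(a)=\bar x(a)$, $x((a,b])\subset\operatorname{int}A$, and*
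$$\sup_{[a,b]}|x-\bar x|\le\sigma,\qquad\int_a^bL[x,u]\le\int_a^bL[\bar x,\bar u]+\sigma.$$
*Under* (OUT) *the same holds with the requirements $x(b)=\bar x(b)$ and $x([a,b))\subset\operatorname{int}A$ instead.*

*Proof.* The second statement follows from the first by reversing time on $[a,b]$. So assume (IN). We may suppose $\partial A\ne\emptyset$.

*Step 1: local corrections.* We claim that for every $t^*\in[a,b]$ there are an interval $I\ni t^*$, relatively open in $[a,b]$, numbers $\eta,\rho>0$, and a control $\hat u$ on $I$ with the following properties. With $\Delta(t)=f(t,\bar x(t),\hat u(t))-\bar x'(t)$, for all $s<t$ in $I$,
$$\Big\langle\nu,\int_s^t\Delta\Big\rangle\le-2\rho\int_s^t|\Delta|+2|z-\bar x(t)|\quad\text{if }z\in\partial A\cap B(\bar x(t),\eta),\ \nu\in N_A(z),\ |\nu|=1, \tag{5}$$
$$\int_s^t|\Delta|>0\quad\text{if }\bar x(t)\in\partial A. \tag{6}$$

If $\bar x(t^*)\in\operatorname{int}A$, take $\hat u=\bar u$. Both statements are vacuous for small $I$ and $\eta$.

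Otherwise put $x_0=\bar x(t^*)$, let $\eta_0$ be the radius given by (IN) at $(t^*,x_0)$, and set $N=N(x_0,\eta_0)$. In case (b), we first decrease $\eta_0$ so that (2) holds on $B(x_0,\eta_0)$ with some $\kappa<\alpha$, $\kappa\le1$. Put $\eta=\eta_0/2$ and choose $I\subset[t^*-\eta_0,t^*+\eta_0]$ with $\bar x(I)\subset B(x_0,\eta)$. All the normals in (5) then belong to $N$.

In case (a), with constant $\rho_0$, let $Z=\{t\in I:\max_{\nu\in N}\langle\nu,\bar x'(t)\rangle\ge0\}$. By measurable selection, choose $\hat u$ on $Z$ so that, almost everywhere,
$$\Delta(t)\ne0,\qquad\max_{\nu\in N}\langle\nu,\Delta(t)\rangle\le-\rho_0|\Delta(t)|.$$
Put $\hat u=\bar u$ off $Z$. Then (5) holds with $\rho=\rho_0/2$. If $\Delta=0$ a.e. on $[s,t]$, then $Z\cap[s,t]$ is negligible. Hence $\langle\nu,\bar x(t)-\bar x(s')\rangle<0$ for all $\nu\in N$ and $s'\in[s,t)$. Lemma 4.4, applied with $y=\bar x(s')$ and $s'$ close to $t$, shows that $\bar x(t)\in\operatorname{int}A$. This proves (6).

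In case (b), let $S(t)=\|F(t,\bar x(t))\|$, a measurable function that is positive a.e. on $I$. Choose $\hat u$ so that $\max_{\nu\in N}\langle\nu,f(t,\bar x(t),\hat u(t))\rangle\le-\alpha S(t)$ a.e. For $z$ and $\nu$ as in (5), inequality (2) and the feasibility of $\bar x$ give
$$\langle\nu,\bar x(s)-\bar x(t)\rangle\le\kappa|\bar x(s)-z|+|z-\bar x(t)|\le\kappa\int_s^tS+2|z-\bar x(t)|.$$
Consequently,
$$\Big\langle\nu,\int_s^t\Delta\Big\rangle\le-(\alpha-\kappa)\int_s^tS+2|z-\bar x(t)|.$$
Since $|\Delta|\le2S$, this gives (5) with $\rho=(\alpha-\kappa)/4$. Taking $z=\bar x(t)$ gives (6).

*Step 2: the mixture.* Cover $[a,b]$ by finitely many of these intervals, and take common constants $\eta>0$ and $\rho\in(0,1]$. Write $k=k_R$ and $C=\exp\int_a^bk$. Choose a partition $a=b_0<\dots<b_{p+1}=b$, $p\ge2$, so fine that each interval
$$I_j=[b_{j-1},b_{j+1}],\qquad1\le j\le p,$$
lies in a member of the cover and satisfies $\exp\int_{I_j}k\le1+\rho$. Let $u_j$ equal the corresponding control $\hat u$ on $I_j$, and $\bar u$ elsewhere. Set
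$$\Delta_j(t)=f(t,\bar x(t),u_j(t))-\bar x'(t),\qquad\mu_j(t)=\int_a^t|\Delta_j|,\qquad M=\max_j\mu_j(b).$$
By (6) and continuity, there is $\beta>0$ such that
$$\mu_j(t)+d_{\partial A}(\bar x(t))\ge2\beta\qquad\forall\,t\in[b_j,b_{j+1}],\ 1\le j\le p. \tag{7}$$

Fix $\Lambda>1+4CM/(\rho\beta)$. For $\varepsilon>0$ put $\lambda_j=\varepsilon\Lambda^j$ and $\bar\lambda=\sum_j\lambda_j$, and take $\varepsilon$ so small that $6C\bar\lambda\le\rho/2$. Let $x$ solve
$$x'=(1-\bar\lambda)f(t,x,\bar u(t))+\sum_j\lambda_jf(t,x,u_j(t)),\qquad x(a)=\bar x(a).$$
By the convexity of $E(t,x)$ and measurable selection, $x$ is generated by a control $u$ whose running cost is at most the same convex combination of running costs. With $\delta=x-\bar x$, we thus have
$$L[x,u]\le L[\bar x,\bar u]+k|\delta|+2\bar\lambda\gamma_R\quad\text{a.e.} \tag{8}$$

Moreover, $\delta(t)=\sum_j\lambda_j\int_a^t\Delta_j+r(t)$ with $|r(t)|\le\int_a^tk|\delta|$. Gronwall's lemma, applied to $\sum_j\lambda_j\mu_j(t)+\int_a^tk|\delta|$, yields
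$$|\delta(t)|\le C\sum_j\lambda_j\mu_j(t),\qquad|r(t)|\le\sum_j\lambda_j\int_a^t\big(e^{\int_s^tk}-1\big)|\Delta_j(s)|\,ds. \tag{9}$$
By (8) and (9), for small $\varepsilon$ the two estimates of the proposition hold, and also $3\sup|\delta|\le\min\{\eta,\beta\}$.

*Step 3: the mixture is interior.* Fix $t\in(a,b]$. By Lemma 4.4, it suffices to show that $\langle\nu,\delta(t)\rangle<0$ whenever $\nu\in N_A(z)$ is a unit normal at a point $z\in\partial A$ with $|z-\bar x(t)|\le3|\delta(t)|$. Fix such $z$ and $\nu$.

Separate the corrections that are active at time $t$ from those that have ended:
$$\mu^{\rm act}=\sum_{j:\ t\in I_j}\lambda_j\mu_j(t),\qquad\mu^{\rm old}=\sum_{j:\ b_{j+1}<t}\lambda_j\mu_j(t).$$
The remaining indices have $\mu_j(t)=0$. By (9), $|r(t)|\le\rho\mu^{\rm act}+(C-1)\mu^{\rm old}$. Applying (5) with $s=b_{j-1}$ to each active index, we get
$$\begin{aligned}\langle\nu,\delta(t)\rangle&\le-2\rho\mu^{\rm act}+6\bar\lambda|\delta(t)|+\mu^{\rm old}+|r(t)|\\&\le-\rho\mu^{\rm act}+C\mu^{\rm old}+6C\bar\lambda(\mu^{\rm act}+\mu^{\rm old})\\&\le-\tfrac\rho2\mu^{\rm act}+2C\mu^{\rm old}.\end{aligned} \tag{10}$$

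Suppose first that $t\le b_2$, so that $\mu^{\rm old}=0$. If $\mu^{\rm act}$ were zero, we would have $\delta(t)=0$, hence $\bar x(t)=z\in\partial A$, while $\mu_1(t)=0$. This contradicts (6). So the right-hand side of (10) is negative.

Suppose next that $t\in(b_j,b_{j+1}]$ with $j\ge2$. Since $d_{\partial A}(\bar x(t))\le\beta$, inequality (7) gives $\mu^{\rm act}\ge\lambda_j\beta$. On the other hand,
$$\mu^{\rm old}\le M\sum_{i<j}\lambda_i\le\frac{M\lambda_j}{\Lambda-1}.$$
By the choice of $\Lambda$, the right-hand side of (10) is again negative. □

*Proof of Theorem 3.2.* By Theorem 3.4 it is enough to verify (LC). Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)\in\operatorname{dom}V$.

Under (OUT), apply Proposition 4.5 on $[t_0,t_0+i]$ with $\sigma=1/i$, and continue with $(\bar x,\bar u)$ after time $t_0+i$. The resulting feasible process starts within $1/i$ of $x_0$. Its cost is at most $V(t_0,x_0)+1/i$, and its first contact time is at least $t_0+i$. So (LC) holds.

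Under (ii), we first show that a feasible process on a half-line starts from every point. For a.e. $t$ and every $x\in\partial A$, some $w\in F(t,x)$ satisfies $\langle\nu,w\rangle\le0$ for all $\nu\in N_A(x)$. In case (b) this is immediate. In case (a), minimize the scalar product with one of the nearby unit normals over $F(t,x)$. The minimizer cannot be improved, so it has negative scalar product with all those normals. Countably many neighborhoods cover $[0,\infty)\times\partial A$, so one exceptional set of times suffices.

It follows that the zero function on $[0,\infty)\times A$ is a weak solution, satisfying (W1), of the problem with $L$ replaced by $0$. Property (M1) provides the required feasible processes.

Now apply Proposition 4.5 on $[t_0,t_0+i]$ with $\sigma=1/i$. Continue with any feasible process, at a cost of at most $\int_{t_0+i}^\infty|\psi|$. Restrict the result to $[t_0+1/i,\infty)$, which increases the cost by at most $\int_{t_0}^{t_0+1/i}|\phi|$. These processes satisfy (LC). □

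*Proof of Corollary 3.3.* Let $\|F\|\le M$ near $(t_0,x_0)$. Since $N_A$ has closed graph, for small $\eta$ every $\nu\in N(x_0,\eta)$ lies within $r/(2M)$ of $N(x_0,0)$. Hence $\langle\nu,w\rangle\ge r/2$ for all these $\nu$. Thus (b) holds with $\alpha=r/(2M)>0=\kappa_A(x_0)$. □

## 5 Examples of Nonuniqueness

The next theorem shows that the requirement $\alpha>\kappa_A$ in (b) cannot be weakened to $\alpha>c\kappa_A$ with $c<1$.

**Theorem 5.1.** *For every $c\in(0,1)$ there is a problem in $\mathbb R^3$ satisfying* (S) *with the following properties.*

*(i) $A$ is the epigraph of a Lipschitz function, $U\equiv[0,1]$, $L\equiv0$, and $f$ is bounded and uniformly Lipschitz in $x$.*

*(ii) There are $\alpha>c\sup_{\partial A}\kappa_A$ and a vector $w$, belonging to every $F(t,x)$, such that $\langle\nu,w\rangle\ge\alpha\sup_{t,x}\|F(t,x)\|>0$ for every unit limiting normal $\nu$ to $A$.*

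*(iii) There are infinitely many weak solutions that satisfy* (4) *and whose epigraphs are nonempty and Lipschitz in $t$ for the Hausdorff distance.*

The zigzag groove below, with a velocity that follows it on a fixed schedule, is taken from the construction in [7]. We add flat pieces to control $\kappa_A$, and a lateral drift to force every nearby feasible trajectory onto the boundary.

*Proof. Step 1: the data.* Fix $\theta\in(0,1)$ and put
$$r=\frac{1-\theta}{1+\theta},\qquad\omega=(1-\theta)\theta^2,\qquad\ell_j=\theta r^j,\qquad t_0=1,\qquad t_{j+1}=t_j+\ell_j+r^j.$$
Then $t_j\uparrow t_\infty<\infty$. Let $y:\mathbb R\to\mathbb R$ be the Lipschitz function with $y(0)=0$, with $y'=(-1)^j\theta$ on the *ramps* $[t_j,t_j+\ell_j]$, and with $y'=0$ elsewhere. Define
$$G(x_1,x_2)=\theta|x_2-y(x_1)|,\qquad A=\{x:x_3\ge G(x_1,x_2)\},$$
$$Q(t,x)=x_3-\omega(x_1-t),\qquad\beta(t,x)=\min\{\theta,Q(t,x)^+\},$$
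$$f(t,x,u)=(1-u)\big(1,\ y'(t)+\beta(t,x),\ 0\big)+uw,\qquad w=(0,0,-\omega).$$
With $U\equiv[0,1]$ and $L\equiv0$, both (S) and (i) hold, and $\|F\|\le1+2\theta$.

*Step 2: the margin.* If $y$ is affine near $s$, then
$$|y(s')-y(s)-y'(s)(s'-s)|\le(1+\theta)\theta|s'-s|\qquad\forall\,s'\in\mathbb R. \tag{11}$$
This is clear if $y'(s)=0$. If $s$ lies in a ramp, then $|y'-y'(s)|$ is at most $2\theta$ on the other ramps and at most $\theta$ elsewhere. Moving from $s$ to $s'$, one enters another ramp, of length $\ell_i$, only after crossing an adjacent flat piece of length at least $\ell_i/\theta$. So the other ramps occupy at most a fraction $\theta$ of the segment, and (11) follows.

At almost every $\hat z\in\mathbb R^2$, the function $y$ is affine near $\hat z_1$ and $\hat z_2\ne y(\hat z_1)$. At these points, (11) shows that $\zeta=\nabla G(\hat z)$ satisfies
$$|\zeta|\le2\theta,\qquad G(\hat x)\ge G(\hat z)+\langle\zeta,\hat x-\hat z\rangle-(1+\theta)\theta^2|\hat x-\hat z|\quad\forall\,\hat x\in\mathbb R^2. \tag{12}$$
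The Clarke gradient $\partial G(\hat z)$ is the convex hull of the limits of gradients taken outside any given null set [9, Theorem 2.5.1]. Hence (12) holds for every $\hat z$ and every $\zeta\in\partial G(\hat z)$.

Every unit limiting normal to $A$ at $(\hat z,G(\hat z))$ has the form $\nu=(\zeta,-1)/|(\zeta,-1)|$ with $\zeta\in\partial G(\hat z)$ [9, Section 2.4]. So (12) gives $\kappa_A\le(1+\theta)\theta^2$ and $\langle\nu,w\rangle\ge\omega/(1+2\theta)$. We may take $\alpha=\omega/(1+2\theta)^2$. Since
$$\frac{\alpha}{(1+\theta)\theta^2}=\frac{1-\theta}{(1+\theta)(1+2\theta)^2}\longrightarrow1\quad\text{as }\theta\to0,$$
property (ii) holds for small $\theta$.

*Step 3: contact is unavoidable.* The process $x(t)=(t,y(t),0)$, $u\equiv0$, is feasible on $[0,\infty)$. So $V(0,0)=0$, and $\operatorname{dom}V(t,\cdot)\ne\emptyset$ for all $t$.

Let $(x,u)$ be any feasible process on $[s,\infty)$, and put $d(t)=x_1(t)-t$. We have $d'=-u$ and $x_3'=-\omega u$. Thus $Q$, and hence $\beta$, is constant along the process. Since $x_3\ge0$, the control $u$ is integrable and $x_3$ is bounded. The constraint then shows that $x_2$ is bounded. But $x_2'=(1-u)(y'+\beta)$ and $y'$ is integrable, so $\beta=0$. Writing $D(t)=x_2(t)-y(t)$, we conclude that
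$$0\le x_3\le\omega d,\qquad|D'|=u|y'|\le-\theta d'. \tag{13}$$

Assume now that $s\le1$ and $d(s)\le\ell_1$. This holds when $(s,x(s))$ is close to $(0,0)$. Put $d_j=d(t_j)$ and $D_j=D(t_j)$. If $d_j\le\ell_j$, then $x_1(t_j)$ lies in the $j$-th ramp, and the constraint and (13) give
$$|D_j-(-1)^j\theta d_j|\le\frac{\omega d_j}\theta=(1-\theta)\theta d_j,\qquad\text{hence}\qquad(-1)^jD_j\ge\theta^2d_j. \tag{14}$$

We claim that $d_j\le\ell_{j+1}$ for all $j$. This is true for $j=0$, because $d$ is nonincreasing. If it is true for $j$, then (14) applies at both $j$ and $j+1$. By (13),
$$\theta^2(d_j+d_{j+1})\le(-1)^j(D_j-D_{j+1})\le\theta(d_j-d_{j+1}).$$
Thus $d_{j+1}\le rd_j\le\ell_{j+2}$, and the claim follows.

Consequently $d(t_\infty)=0$, so $x_3(t_\infty)=0$ and $x(t_\infty)\in\partial A$. Every feasible process on a half-line starting near $(0,0)$ therefore has $\tau(x)\le t_\infty$. So (LC) fails at $(0,0)$.

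*Step 4: the solutions.* By the proof of Theorem 3.4, infinitely many of the weak solutions $W_\lambda$, $0<\lambda\le1$, are distinct. They have the same domain as $V$ and satisfy $0\le W_\lambda\le e^{-t}$ there. Hence (4) holds.

Let $P(t)=\operatorname{epi}W_\lambda(t,\cdot)$ and $s<t$. Property (M1) gives $\operatorname{exc}(P(s),P(t))\le(1+2\theta)(t-s)$. For the reverse excess, extend a realizing sequence at $(t,x)\in\operatorname{dom}W_\lambda$ backward to time $s$ with the control $u\equiv1$. The added points lie strictly above points of $A$, hence in $\operatorname{int}A$, so the first contact times are unchanged. Therefore
$$W_\lambda(s,x-(t-s)w)\le W_\lambda(t,x),$$
and $\operatorname{exc}(P(t),P(s))\le\omega(t-s)$. This proves (iii). □

**Remark 5.2.** Any countable set $\{r_j\}\subset\mathbb R$ is the exceptional set in Theorem 3.5 for some problem. Take $n=1$, $A_r=(-\infty,r]$, $f\equiv0$, and
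$$L(t,x)=\sum_j2^{-j}s_j(x)e^{-ts_j(x)},\qquad s_j(x)=\min\{1,|x-r_j|\}.$$
This cost is nonnegative, bounded and uniformly Lipschitz in $x$. For $x\le r$,
$$V_r(t,x)=\sum_{j:\ r_j\ne x}2^{-j}e^{-ts_j(x)}.$$
Trajectories are constant, so (LC) holds at every $x<r$. As $(s,x)\to(t,r)$ with $x<r$, the value $V_r(s,x)$ tends to $V_r(t,r)+\sum_{j:\,r_j=r}2^{-j}$. Thus (LC), and with it uniqueness, fails exactly when $r\in\{r_j\}$.

## Appendix

*Proof of Proposition 4.2.* Put $g=(f,-L)$. For $\xi=(p_x,q)\in\mathbb R^{n+1}$, let
$$h(t,x,\xi)=\inf_{u\in U(t)}\langle\xi,g(t,x,u)\rangle=-H(t,x,-p_x,-q).$$
Definition 3.1 then reads $p_t+h(t,x,\xi)\le0$, with equality for $x\in\operatorname{int}A$. A *lift* of a process $(x,u)$ is an absolutely continuous function $X=(x,v)$ with $X'=g(t,x,u)$ a.e.

The function $h$ is measurable in $t$, and for $|x|,|y|\le R$,
$$|h(t,x,\xi)-h(t,y,\xi')|\le k_R(t)|\xi||x-y|+\gamma_R(t)|\xi-\xi'|. \tag{15}$$
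Call $t>0$ *regular* if the bounds in (S) hold at $t$ and $t$ is a Lebesgue point of $k_R$, $\gamma_R$ and $h(\cdot,x,\xi)$ for all integers $R$ and all rational $x,\xi$. Almost every $t$ is regular. By (15), a regular $t$ is a Lebesgue point of $h(\cdot,x,\xi)$ for all $x,\xi$. Hence every lift satisfies, as $s\to t$ from either side,
$$|X(s)-X(t)|=O(|s-t|),\qquad\liminf_{s\to t}\frac{\langle\xi,X(s)-X(t)\rangle}{s-t}\ge h(t,x(t),\xi). \tag{16}$$

Given a regular $t$ and any $x,\xi$, choose a measurable control with $\langle\xi,g(s,x,u(s))\rangle\le h(s,x,\xi)+|s-t|$ for a.e. $s$. For the resulting process through $(t,x)$, the quotient in (16) converges to $h(t,x,\xi)$. We call this process *$\xi$-minimizing* at $(t,x)$.

*Step 1: (M1) and (M2) are sufficient.* Let $Y=(x,v)\in P(s)\cap K$. Lift the process given by (M1) at $(s,x)$ so that $X(s)=Y$. Then $X(t)\in P(t)$ for $t\ge s$, so
$$\operatorname{exc}(P(s)\cap K,P(t))\le\int_s^t\gamma_R.$$
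If $K\subset\operatorname{int}A\times\mathbb R$, there is $\delta>0$ such that every lift with $X(t)\in K$, $t\le T$, stays in $\operatorname{int}A\times\mathbb R$ on $[s,t]$ whenever $t-s\le\delta$. For such $s$ and $t$, property (M2) gives $\operatorname{exc}(P(t)\cap K,P(s))\le\int_s^t\gamma_R$. This proves (W1).

Let $t$ be regular, $Y=(x,W(t,x))$ with $x\in\operatorname{dom}W(t,\cdot)$, and $(p_t,\xi)\in T_{\operatorname{epi}W}(t,Y)^-$. By (1) and (16), a lift with $X(t)=Y$ satisfies
$$p_t(s-t)+\langle\xi,X(s)-X(t)\rangle\le o(|s-t|)$$
along the times $s$ at which $X(s)\in P(s)$. Using the process in (M1) and letting $s\downarrow t$, we get $p_t+h(t,x,\xi)\le0$. If $x\in\operatorname{int}A$, property (M2) allows us to use a $\xi$-minimizing process and let $s\uparrow t$. This gives the opposite inequality. So $W$ is a weak solution.

For the converse, assume from now on that $W$ is a weak solution satisfying (W1).

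*Step 2: normals obtained from a distance function.* Let $X$ be a lift defined near a regular time $t$. Let $d$ be a real function, differentiable at $t$, with $d(s)\le d_{P(s)}(X(s))$ near $t$. Suppose that $d(t)=|X(t)-Y|>0$ for some $Y=(y,v)\in P(t)$. Put $\xi=(X(t)-Y)/d(t)$, and suppose that for some $\sigma\in\mathbb R$,
$$\langle\xi,X(s)-X(t)\rangle\le\sigma(s-t)+o(|s-t|)\quad\text{as }s\to t. \tag{17}$$
We claim that
$$(d'(t)-\sigma,\xi)\in T_{\operatorname{epi}W}(t,y,W(t,y))^-. \tag{18}$$
Indeed, for $(s,Z)\in\operatorname{epi}W$ near $(t,Y)$,
$$d(s)\le|X(s)-Z|\le d(t)+\sigma(s-t)-\langle\xi,Z-Y\rangle+o(|s-t|+|Z-Y|).$$
By (1), the vector in (18) belongs to $T_{\operatorname{epi}W}(t,y,v)^-$. Upward translations map the epigraph into itself, so $T_{\operatorname{epi}W}(t,y,W(t,y))\subset T_{\operatorname{epi}W}(t,y,v)$. This proves (18).

*Step 3: proof of (M1).* Fix $(t_0,x_0)\in\operatorname{dom}W$ and $T>t_0$. For $t\in[t_0,T]$, let
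$$d(t)=\inf_X\ \min\{1,d_{P(t)}(X(t))\},$$
where $X$ ranges over the lifts of all processes, feasible or not, with $X(t_0)=(x_0,W(t_0,x_0))$. The infimum is attained, by Lemma 4.1 and because $d_{P(t)}(x,v)$ is nonincreasing in $v$.

Let $K$ be a compact set containing the unit neighborhood of all these lifts on $[t_0,T]$. For $s<t$,
$$d(t)-d(s)\le\int_s^t\gamma_R+\operatorname{exc}(P(s)\cap K,P(t)).$$
This is trivial if $d(s)=1$. Otherwise it follows by taking a lift that attains $d(s)$ and a nearest point of $P(s)$. By (W1), inequality (3) applies to $d$.

Let $t\in(t_0,T)$ be a regular time at which $d$ is differentiable and the relations of Definition 3.1 hold. If $d(t)\in\{0,1\}$, then $d'(t)=0$. Otherwise take a lift $X$ attaining $d(t)$, a nearest point $Y=(y,v)\in P(t)$, and $\xi$ as in Step 2. After time $t$, replace the process by a $\xi$-minimizing one at $(t,x(t))$.

Then (17) holds with $\sigma=h(t,x(t),\xi)$: for $s>t$ by this choice, and for $s<t$ by (16). By (18), the equation, and (15),
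$$d'(t)\le h(t,x(t),\xi)-h(t,y,\xi)\le k_R(t)d(t).$$
Since $d(t_0)=0$, inequality (3) and Gronwall's lemma give $d\equiv0$. So for each $T>t_0$, some process starting from $(t_0,x_0)$ satisfies
$$x(T)\in A,\qquad W(T,x(T))+\int_{t_0}^TL[x,u]\le W(t_0,x_0).$$

By concatenation, for each $i$ we obtain a process on $[t_0,\infty)$ satisfying these relations at all the times $T=t_0+j/i$, $j\in\mathbb N$. Let $i\to\infty$. Lemma 4.1, the closedness of $A$, and the lower semicontinuity of $W$ yield (M1).

*Step 4: proof of (M2).* We may assume $W(b,x(b))<\infty$. Let $X$ be the lift with $X(b)=(x(b),W(b,x(b)))$. Choose $\eta>0$ such that the closed $\eta$-neighborhood $K$ of $X([a,b])$ lies in $\operatorname{int}A\times\mathbb R$, and put
$$d(t)=\min\{\eta,d_{P(t)}(X(t))\}.$$
As in Step 3, for $s<t$,
$$d(s)-d(t)\le\int_s^t\gamma_R+\operatorname{exc}(P(t)\cap K,P(s)).$$
Since $d(b)=0$, inequality (3) in reversed time gives $d(s)\le-\int_s^bd'$.

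At almost every $t$ with $d(t)\in\{0,\eta\}$ we have $d'(t)=0$. At almost every other $t$, Step 2 applies with a nearest point $Y=(y,v)\in P(t)$ and $\sigma=\langle\xi,g(t,x(t),u(t))\rangle$. Here $y\in\operatorname{int}A$, so the equation holds with equality, and
$$d'(t)=\sigma-h(t,y,\xi)\ge\langle\xi,g(t,x(t),u(t))-g(t,y,u(t))\rangle\ge-k_R(t)d(t).$$
Thus $d(s)\le\int_s^bk_Rd$, and $d\equiv0$ by Gronwall's lemma. Since $P(a)$ is closed, $X(a)\in P(a)$, which is (M2). □
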